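# Counting smooth squares under second order conditions is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marteau-Ferey, Bach and Rudi proved that a regular non-negative function which satisfies their normal Hessian condition and has a compact set of zeros is a finite sum of squares of regular functions. They asked how many squares are needed. We show that the exact number cannot be computed, even for rational polynomials on $\mathbb R^d$ satisfying these assumptions. For such polynomials, whether $N$ smooth squares suffice is decidable for $N\le3$, is Turing equivalent to Hilbert's tenth problem over $\mathbb Q$ for $N=4$ and $d\ge15$, and is undecidable for $N\ge5$ and $d\ge N+12$. Five squares are already undecidable in seven variables, where the derivatives of a shortest decomposition admit no computable bound. For orientable sets of zeros, the numbers five and seven are both optimal.

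## 1. Introduction

An identity $f=f_1^2+\dots+f_N^2$ certifies that $f$ is non-negative. Certificates with smooth $f_i$ underlie kernel methods for global optimization [RMB], and Marteau-Ferey, Bach and Rudi [MBR] gave a second order condition under which they exist.

### The importance of the number of squares

The number $N$ bounds the rank of the positive operator representing $f$ in these methods. The first open problem of [MBR] is to control $N$ by explicit geometric quantities when the zeros form a compact set. The strongest possible answer would be an effective formula for the least $N$. We determine how far one can go in this direction.

### Problem setting

A smooth $f\ge0$ on $\mathbb R^d$ satisfies the *normal Hessian condition* (NHC) if $Z=f^{-1}(0)$ is a sub-manifold and the Hessian of $f$ is positive definite on its normal spaces. The components of $Z$ may have different dimensions. The *length* $\ell(f)$ is the least $N$ such that
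$$f=|F|^2,\qquad F\in C^1(\mathbb R^d,\mathbb R^N).$$
For compact $Z$, requiring $F\in C^\infty$ gives the same number (Proposition 2.1).

Let $\mathcal P_d$ be the set of non-negative $f\in\mathbb Q[x_1,\dots,x_d]$ which satisfy the NHC and have a compact set of zeros. Membership in $\mathcal P_d$ is decidable (Appendix A). We study the problem
$$\mathrm{SQ}(d,N):\quad\text{given } f\in\mathcal P_d,\text{ decide whether }\ell(f)\le N.$$
We write $\mathrm{H10}(R)$ for the problem of deciding whether a system of integer polynomial equations has a solution in the ring $R$. The problem $\mathrm{H10}(\mathbb Z)$ is undecidable [Ma]. We assume nothing about $\mathrm{H10}(\mathbb Q)$.

### 1.1. Intuition and previous results

**Theorem 1.1** ([MBR]). *A non-negative $C^p$ function on $\mathbb R^d$, $p\ge2$, which satisfies the NHC and has a compact set of zeros is a finite sum of squares of $C^{p-2}$ functions. If its Hessian is positive definite at every zero, $d+1$ squares suffice.*

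Under the stronger global Polyak–Łojasiewicz inequality, Boumal, Criscitiello and Rebjock [BCR] obtain at most $d$ smooth squares.

Lower bounds come from topology. If $f=|F|^2$, then $dF$ embeds the normal bundle of $Z$ in $\mathbb R^N$. Along a component of codimension $N-2$, the orthogonal complement is a plane bundle. Its Euler class is a vector of integer unknowns subject to quadratic equations. When $N=5$, other components of $Z$ can impose linear equations on these unknowns by linking with the first one.

### Contribution

**Theorem 1.2.**

1. *If $N\le3$, then $\mathrm{SQ}(d,N)$ is decidable.*
2. *For each $d$, $\mathrm{SQ}(d,4)$ is decidable with an oracle for $\mathrm{H10}(\mathbb Q)$. For each $d\ge15$, the two problems are Turing equivalent.*
3. *If $N\ge5$ and $d\ge N+12$, then $\mathrm{SQ}(d,N)$ is undecidable, even for orientable sets of zeros.*

For orientable sets of zeros we locate the first undecidable case exactly.

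**Theorem 1.3.** *Restricted to polynomials with an orientable set of zeros, $\mathrm{SQ}(d,N)$ is decidable if $N\le4$ or $d\le6$. It is undecidable if $N=5$ and $d\ge7$.*

The examples in seven variables have the form
$$f=\big((x_1^2+x_2^2+x_3^2-1)^2+x_4^2+\dots+x_7^2\big)\,\big(g(x_1,\dots,x_5)^2+x_6^2+x_7^2\big)\,\big(h_1^2+h_2^2\big).\tag{1.1}$$
They have length 5 or 6. By the eight-square identity, each is an explicit sum of eight squares of polynomials. Using only five squares, when this is possible, can force extremely large derivatives.

**Theorem 1.4.** *There is no computable function $B(f,R)$ with the following property. Whenever $f\in\mathcal P_7$ has length 5 and its zeros lie in the ball $\{|x|<R\}$, $R\in\mathbb N$, some $F\in C^1(\mathbb R^7,\mathbb R^5)$ satisfies $f=|F|^2$, with $\|dF\|\le B(f,R)$ on that ball.*

### Background

**Polynomials.** Whether a polynomial is a sum of $N$ squares of polynomials is decidable by Tarski's theorem, since the degrees of the summands are bounded. Theorem 1.4 excludes an analogous bound for smooth summands.

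**Undecidability in topology.** Čadek, Krčál, Matoušek, Vokřínek and Wagner [CKMVW] encoded quadratic equations by Whitehead products to prove that extending a map into an even-dimensional sphere is undecidable. Franek and Krčál [FK] applied this to robust solvability of equations. The closest work is that of Manin and Weinberger [MW], who proved immersibility undecidable using the fact that the square of an Euler class is a Pontryagin class.

Section 4.2 uses the devices of [CKMVW] and [MW], and Theorem 1.2(3) adapts them to our setting. The main new ingredients are the linking construction of Section 3, where all normal bundles are trivial, and the analysis of four squares. Deducing non-computable growth from undecidability follows an idea of Nabutovsky [Na].

### Organisation of the work

Section 2 expresses the length topologically and treats the decidable cases. Section 3 proves Theorems 1.3 and 1.4, and Section 4 completes the proof of Theorem 1.2. Section 5 lists what remains open. The appendices contain the standard effective tools (E1)–(E4) and an approximation lemma.

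## 2. Decomposition as a sum of $N$ squares given the set of zeros

In this section, $f\ge0$ is smooth and satisfies the NHC, and $Z$ is compact.

### Definitions and notations

Cohomology has integer coefficients unless stated otherwise. Let $\nu$ be the normal bundle of $Z$, let $p:D\to Z$ be a closed tubular neighborhood, and let $X$ be the closure of $\mathbb R^d\setminus D$. We identify $\partial X$ with the unit sphere bundle of $\nu$. Let $V$ be its bundle of tangents along the fibers, so that $p^*\nu=\mathbb R\oplus V$ on $\partial X$. By excision and contractibility of $\mathbb R^d$,
$$\delta p^*:H^i(Z;A)\longrightarrow H^{i+1}(X,\partial X;A)\quad\text{is an isomorphism for } i\ge1.\tag{2.1}$$

An *$N$-embedding* of a Euclidean vector bundle is a continuous family of linear isometries from its fibers into $\mathbb R^N$. An $N$-embedding $\alpha$ of $\nu$ has an orthogonal complement $\xi_\alpha$. It also defines a map $\alpha:\partial X\to S^{N-1}$, and
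$$\alpha^*TS^{N-1}\cong V\oplus p^*\xi_\alpha.\tag{2.2}$$

We use two standard facts.

**(F1)** On a component of codimension 2, the Euler class $e(\nu)$, with coefficients twisted by the orientation character, satisfies $e(\nu)^2=0$. If the component is orientable, $\nu$ is trivial. Indeed, the square of the Thom class is an untwisted class in $H^4(\mathbb R^d,X)$, so its restriction to $Z$ factors through $H^4(\mathbb R^d)=0$. In the orientable case this argument applies to the Thom class itself.

**(F2)** An orientable bundle of rank at least 3 with $w_2=0$ is trivial over the 3-skeleton. If its rank is not 4, the next obstruction $o\in H^4$ satisfies $p_1=\pm2o$ or $\pm4o$ (see [DW]). So over a 4-complex with torsion-free $H^4$, an orientable bundle of rank 3 or at least 5 is trivial exactly when $w_2=0$ and $p_1=0$.

### 2.1. A topological criterion

The results of this subsection are elementary tools, for which we claim no novelty. The gluing argument is a topological form of Serre's construction, and the role of parallelizable spheres is familiar from smooth complete intersections [BK].

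**Proposition 2.1.** *The following are equivalent.*

- (a) *$f$ is a sum of $N$ squares of $C^1$ functions.*
- (b) *$f$ is a sum of $N$ squares of $C^\infty$ functions.*
- (c) *For some $N$-embedding $\alpha$ of $\nu$, the map $\alpha:\partial X\to S^{N-1}$ extends continuously to $X$.*
- (d) *There are vector bundles $\xi$ on $Z$ and $\eta$ on $X$, with $\eta$ of rank $N-1$, such that $\eta|_{\partial X}\cong V\oplus p^*\xi$.*

*Proof.* Taylor's formula in the fibers gives $f(v)=\langle B(v)v,v\rangle$ near $Z$, with $B$ smooth and positive definite. Taking $B(v)^{1/2}v$ as the fiber coordinate changes $D$ only by an isotopy. We may therefore assume $f(v)=|v|^2$ on $D=\{|v|\le\varepsilon\}$. Clearly (b) implies (a).

*(a) implies (c).* Let $f=|F|^2$. For $|v|=1$, the unit vectors $F(tv)/t$ converge uniformly to $dF(v)$ as $t\downarrow0$. Hence $\alpha=dF|_\nu$ is an $N$-embedding, homotopic on $\partial X$ to $F/|F|$. The latter map extends to $X$, so $\alpha$ does too.

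*(c) implies (b).* After smoothing $\alpha$ and its extension, we obtain a smooth $\Phi:\mathbb R^d\setminus Z\to S^{N-1}$ equal to $\alpha(v/|v|)$ near $Z$. The map $F=\sqrt f\,\Phi$ equals $\alpha(v)$ near $Z$, so it extends smoothly.

*(c) implies (d).* Take $\xi=\xi_\alpha$, and pull back $TS^{N-1}$ by the extension.

*(d) implies (c).* Glue $p^*(\nu\oplus\xi)$ on $D$ isometrically to $\mathbb R\oplus\eta$ on $X$, sending the unit radial vector to $(1,0)$. The resulting bundle on $\mathbb R^d$ has an isometric trivialization $\tau$. Then $\tau(1,0)$ maps $X$ to $S^{N-1}$. Its boundary value $v\mapsto\tau_{\varepsilon v}(v)$ is homotopic, through $\tau_{tv}(v)$, to the $N$-embedding $\tau|_\nu$. ∎

**Corollary 2.2.**

1. *The length depends only on $Z$, and is unchanged if the components of codimension 1 are deleted.*
2. *If $\nu$ has an $N$-embedding, then $\ell(f)\le N+1$. For $N\in\{2,4\}$, it has one if and only if $\ell(f)\le N$.*
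3. *We have $\ell(f)\le d$.*
4. *For $d'>d$, $\mathrm{SQ}(d,N)$ reduces to $\mathrm{SQ}(d',N)$, preserving orientability of the zeros.*

*Proof.* (1) Condition (c) only involves $Z$. The components of codimension 1 form the regular zero set of a smooth function $u$. The function $f/u^2$ is smooth and satisfies the NHC, and its zeros are the other components. Smooth decompositions of $f$ and $f/u^2$ correspond by division by $u$.

(2) The inclusion $S^{N-1}\subset S^N$ is null-homotopic, which gives (c) for $N+1$. If $N\in\{2,4\}$, the bundle (2.2) is trivial, which gives (d).

(3) By (1), assume $\dim Z\le d-2$. Take the inclusion $\nu\subset\mathbb R^d$ as $\alpha$. All obstructions to (c) vanish by (2.1).

(4) Choose an integer $R$ with $D\subset\{x_1>1-R\}$, and consider $f(|t|^2-R,x_2,\dots,x_d)$ for $t\in\mathbb R^{d'-d+1}$. It belongs to $\mathcal P_{d'}$, has zero set $Z\times S^{d'-d}$, and has length at most $\ell(f)$. Conversely, a decomposition of it gives one of $f$ on $\{x_1>-R\}$. This implies (c), since $X$ retracts onto $X\cap\{x_1\ge1-R\}$. ∎

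From now on, components of codimension 1 are discarded.

### 2.2. At most four squares

**Proposition 2.3.** *$\mathrm{SQ}(d,N)$ is decidable for $N\le3$. It is decidable for $N=4$ when the components of codimension 2 are orientable.*

*Proof.* We use (E2) and (E3). All codimensions must be at most $N$, which we now assume. For $N=1$ no further condition is needed. For $N=2$, Corollary 2.2 and (F1) show that the condition is orientability of $Z$.

For $N=3$, the bundle $\xi_\alpha$ must be $\det\nu$ in codimension 2 and zero in codimension 3. Call this bundle $\xi$. Oriented plane bundles are classified by their Euler classes. By (c) and (d), $\ell(f)\le3$ if and only if $V\oplus p^*\xi$ has an orientation whose Euler class lies in the image of $H^2(X)\to H^2(\partial X)$. There are finitely many orientations to test.

For $N=4$, we test on each component whether $\nu$ has a 4-embedding. In codimension 4 this means that $\nu$ is trivial. In codimension 3 it means that $\nu\oplus\det\nu$ is trivial. On orientable components of codimension 2 it holds by (F1). ∎

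### 2.3. Five squares in dimension at most seven

Let $s_k$ generate $H^k(S^k)$. For a 5-embedding $\alpha$, put $\omega_\alpha=\alpha^*s_4\in H^4(\partial X)$. By (2.2),
$$2\omega_\alpha=e(V\oplus p^*\xi_\alpha).\tag{2.3}$$

**Lemma 2.4.** *Let $d\le7$ and let $Z$ be orientable. Then $\ell(f)\le5$ if and only if $\omega_\alpha$ extends to a class on $X$ for some 5-embedding $\alpha$.*

*Proof.* Necessity follows from (c). Conversely, by (2.1), the obstructions to extending $\alpha$ lie in $H^i(Z;\pi_iS^4)$ for $i\ge4$. The first is $\pm\delta\omega_\alpha=0$. The only other one occurs for $i=5$ and $d=7$, with one coordinate in $\pi_5S^4=\mathbb Z/2$ for each component $\Sigma$ of codimension 2.

By (F1), $\alpha|_\Sigma$ is a map to the Stiefel manifold $V_{5,2}$. In the fibration $S^3\to V_{5,2}\to S^4$, the boundary map $\pi_4S^4\to\pi_3S^3$ is multiplication by 2. The generator of $\pi_5S^4$ is a suspension, so its boundary is twice the generator of $\pi_4S^3=\mathbb Z/2$. Thus $\pi_5V_{5,2}\to\pi_5S^4$ is onto.

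Modify $\alpha$ inside one 5-cell of $\Sigma$ by a lift of this generator. The difference class on $\Sigma\times S^1$ is $p^*u$, where $u$ generates $H^5(\Sigma;\mathbb Z/2)$. The obstruction changes by $\delta p^*u$. By (2.1), we can therefore cancel each of its coordinates. ∎

**Proposition 2.5.** *For $d\le6$, the length of a polynomial in $\mathcal P_d$ with an orientable set of zeros is computable.*

*Proof.* By Corollary 2.2(3) and Proposition 2.3, only $d=6$, $N=5$ remains. An isolated zero excludes five squares. Otherwise, $\nu$ is trivial by (F1) and (F2), since orientable manifolds of dimension at most 3 are stably parallelizable.

The group $H^4(Z)$ is torsion-free, so the condition of Lemma 2.4 becomes $\delta e(V\oplus p^*\xi_\alpha)=0$. The possible values of this Euler class are chosen independently on each component:

- in codimension 2 or 4, it is zero, because $V$ has a nowhere vanishing section;
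- in codimension 5, it is $\pm e(V)$;
- in codimension 3, it is $2e(V)\,p^*a$ with $a\in H^2$ arbitrary, by (F2).

For each choice of signs we obtain a computable linear system over $\mathbb Z$, and such systems are decidable. ∎

## 3. Undecidability of five squares in seven variables

### 3.1. Assumptions on the set of zeros

The zero set of (1.1) is $T\cup Y\cup\Sigma$, where $T$ is the unit sphere of $\mathbb R^3\times\{0\}$, $Y=g^{-1}(0)\times\{0\}$, and $\Sigma=h^{-1}(0)$ for $h=(h_1,h_2)$. We call a pair of rational polynomial maps $(g,h)$ *admissible* if:

- zero is a regular value of $g:\mathbb R^5\to\mathbb R$ and of $h:\mathbb R^7\to\mathbb R^2$;
- $Y$ and $\Sigma$ are compact and have torsion-free cohomology;
- $T$, $Y$ and $\Sigma$ are pairwise disjoint.

Then $f\in\mathcal P_7$. The defining equations trivialize the normal bundles of $T$, $Y$ and $\Sigma$, which have ranks 5, 3 and 2. Hence $Z$ is orientable and $\ell(f)\in\{5,6\}$.

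Put $\Omega=\mathbb R^7\setminus(T\cup Y)$. By the Thom isomorphism, integration over the normal spheres gives *residue* isomorphisms
$$H^4(\Omega)\cong H^0(T)\oplus H^2(Y),\qquad H^4(X)\cong H^0(T)\oplus H^2(Y)\oplus H^3(\Sigma).$$
For $a\in H^2(Y)$, let $\theta_a\in H^4(\Omega)$ be the class with residues $(1,2a)$.

**Proposition 3.1.** *For an admissible pair, $\ell(f)=5$ if and only if some $a\in H^2(Y)$ satisfies*
$$a^2=0\ \text{ in }H^4(Y),\qquad \theta_a|_\Sigma=0\ \text{ in }H^4(\Sigma).\tag{3.1}$$
*Moreover, every $C^1$ decomposition $F$ with five terms satisfies $(F/|F|)^*s_4=\pm\theta_a$ on $\mathbb R^7\setminus Z$ for some such $a$.*

*Proof. Step 1: the boundary classes.* We have
$$\partial X=(T\times S^4)\sqcup(Y\times S^2)\sqcup(\Sigma\times S^1),$$
whose cohomology is torsion-free. So (2.3) determines $\omega_\alpha$. On $T\times S^4$ it is $\pm s_4$. On $\Sigma\times S^1$ it is zero, because $V$ is trivial.

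On $Y$, an oriented plane bundle $\xi$ occurs as $\xi_\alpha$ exactly when $\xi\oplus\mathbb R^3$ is trivial. Since $w_2(\xi)=e(\xi)\bmod2$ and $p_1(\xi)=e(\xi)^2$, (F2) makes this equivalent to $e(\xi)=2a$ with $a^2=0$. As $e(V)=2s_2$, we get $\omega_\alpha=2a\,s_2$.

Up to a reflection of $\mathbb R^5$, the possible classes are therefore
$$\omega_\alpha=(s_4,\ 2a\,s_2,\ 0),\qquad a^2=0.\tag{3.2}$$

*Step 2: extending them.* An extension of (3.2) to $X$ has residues $(1,2a,0)$, so it must be $\theta_a|_X$. This class restricts to $s_4$ on $T\times S^4$.

On $Y\times S^2$ it restricts to $2a\,s_2+p^*b$, where $b\in H^4(Y)$ is its restriction to a copy of $Y$ translated in the direction $x_6$. That copy lies in the contractible subset $\{x_6>0\}$ of $\Omega$, so $b=0$.

On $\Sigma\times S^1$ it restricts to $p^*(\theta_a|_\Sigma)$, and $p^*$ is injective. Thus (3.2) extends exactly when $\theta_a|_\Sigma=0$. Lemma 2.4 gives the first assertion. The second follows because $(F/|F|)^*s_4$ extends $\omega_\alpha$ for $\alpha=dF|_\nu$. ∎

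### 3.2. Encoding a system of equations

A *block system* has integer unknowns $a_1,\dots,a_{4r}$. It consists of the equations
$$a_{4k-3}a_{4k-2}+a_{4k-1}a_{4k}=0\qquad(1\le k\le r)$$
and finitely many non-trivial equations $b_{j0}+\sum_i b_{ji}a_i=0$ with integer coefficients.

Every Diophantine system can be effectively converted into a block system with the same solvability. Introduce unknowns for intermediate products, store each unknown $u$ in a block $(u,0,0,0)$, and express each relation $w=uv$ by a block $(u,v,w,-1)$. Linear equations impose the constants and identify the copies. Solvability of block systems is therefore undecidable.

**Lemma 3.2.** *From a block system one can compute an admissible pair, and bases of $H^2(Y)$, $H^4(Y)$ and $H^4(\Sigma)$, in which (3.1) is that system with each equation multiplied by 2.*

*Proof. Step 1: the quadratic equations.* Embed $r$ disjoint copies of $(S^2\times S^2)\#(S^2\times S^2)$ in $\mathbb R^5\setminus T$. Their union is the regular zero set of a smooth function equal to 1 outside a ball. By Lemma B.1, after a small isotopy it is the regular zero set $Y$ of a rational polynomial $g$.

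Let $\sigma_1,\dots,\sigma_{4r}\subset Y$ be the standard embedded 2-spheres, and put $a_i=\langle a,\sigma_i\rangle$. These are integer coordinates on $H^2(Y)$. With suitable orientations, the value of $a^2$ on the $k$-th component is $2(a_{4k-3}a_{4k-2}+a_{4k-1}a_{4k})$.

*Step 2: a cycle for each linear equation.* The class $\theta_a$ takes the value 1 on a normal 4-sphere of $T$. It takes the value $2a_i$ on the tube $\sigma_i\times S^2_\rho$, where $S^2_\rho$ is the normal sphere of $Y$ of small radius $\rho$.

For the $j$-th equation take $2|b_{j0}|$ normal spheres of $T$ and $|b_{ji}|$ tubes over $\sigma_i$, oriented according to the signs of the coefficients. Give every piece a different radius, so that all pieces are disjoint.

Join the pieces belonging to the same equation by oriented connected sums along disjoint arcs. By general position, the interiors of the arcs avoid $T$, $Y$ and all the pieces. We obtain disjoint connected 4-manifolds $\Gamma_j\subset\Omega$ with
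$$\langle\theta_a,\Gamma_j\rangle=2\Big(b_{j0}+\sum_i b_{ji}a_i\Big).\tag{3.3}$$

*Step 3: passing to codimension 2.* Each $\Gamma_j$ is a connected sum of copies of $S^4$ and $S^2\times S^2$, so it is stably parallelizable. Its normal bundle is trivial by (F2). Choose disjoint neighborhoods $\Gamma_j\times D^3\subset\Omega$.

The map $u\mapsto(u_1^2+u_2^2-\frac14,\,u_3)$ on $D^3$ has a circle as its regular zero set. Since $\pi_2S^1=0$, we can make it equal to $(1,0)$ near $\partial D^3$ without adding zeros. Use this map on each $\Gamma_j\times D^3$, and extend it by $(1,0)$. Lemma B.1 gives a rational polynomial map $h$ whose regular zero set $\Sigma$ is isotopic in $\Omega$ to $\bigsqcup_j\Gamma_j\times S^1$.

The pair $(g,h)$ is admissible. Since $H^3(\Gamma_j)=0$, a class in $H^4(\Sigma)$ is determined by its values on the $\Gamma_j$. By (3.3), the equations (3.1) are as required.

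*Step 4: effectivity.* By (E1) and (E2), we can test admissibility and compute the equations (3.1) in any given bases. Enumerate pairs and bases until the required equations appear. Steps 1–3 show that this search terminates. ∎

### 3.3. Main results

*Proof of Theorem 1.3.* The decidable cases are Propositions 2.3 and 2.5. Proposition 3.1 and Lemma 3.2 reduce $\mathrm{H10}(\mathbb Z)$ to $\mathrm{SQ}(7,5)$ with orientable zeros. Corollary 2.2(4) gives all $d\ge7$. ∎

*Proof of Theorem 1.4.* Suppose that $B$ exists. Given a block system, compute $f$ by Lemma 3.2, and an integer $R$ with $Z\subset\{|x|<R\}$. By enumeration and (E2), find rational polyhedral 4-cycles $c$ in this ball which avoid $Z$ and generate $H_4(\mathbb R^7\setminus Z)$.

If the system is solvable, there is a five-term decomposition $F$ with $\|dF\|\le B(f,R)$ on the ball. Pulling back the volume form of $S^4$ and using Proposition 3.1, we obtain a solution $a$ such that, for each $c$,
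$$|\langle\theta_a,c\rangle|\le\frac{\operatorname{vol}(c)}{\operatorname{vol}(S^4)}\cdot\frac{B(f,R)^4}{(\min_c f)^2}.$$
Each $2a_i$ is a computable linear combination of the numbers $\langle\theta_a,c\rangle$. So a solvable system has a solution in a computable finite set, which contradicts [Ma]. ∎

## 4. Proof of the remaining cases of Theorem 1.2

### 4.1. Prescribing the normal bundle

**Lemma 4.1.** *Let $L$ be a real or complex line bundle on a finite simplicial complex $K$ of dimension at most 4, specified by $w_1$ or $c_1$. One can compute $f\in\mathcal P_d$, with $d=15$ in the real case and $d=17$ in the complex case, with the following property. There are maps $i:K\to Z$ and $r:Z\to K$ with $ri=\mathrm{id}$ and $\nu\cong\mathbb R\oplus r^*L$.*

*Proof.* Let $(\mathbb F,m)$ be $(\mathbb R,5)$ or $(\mathbb C,3)$. Embed $K$ in $\mathbb R^9$, and choose a compact polyhedral neighborhood $U$ which retracts onto it. A classifying map to $\mathbb{RP}^4$ or $\mathbb{CP}^2$ realizes the pull-back of $L$ to $U$ as a family of lines $L_x\subset\mathbb F^m$. Let $\Pi(x)$ be the orthogonal projector onto $L_x$. Choose a continuous $\psi$, supported in the interior of $U$, with $\psi=2$ on $K$.

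*Step 1: a polynomial matrix.* Lemma B.1 gives a Hermitian matrix $A_1(x)$ of rational polynomials which is at distance less than $1/4$ from $I-\psi\Pi$ on a closed ball containing $U$, and is positive definite outside that ball.

Let $\phi(x)$ be its least eigenvalue. Then $\phi<0$ on $K$. If $\phi(x)\le0$, then $x\in U$ and the quadratic form $A_1(x)$ is at least $3/4$ on unit vectors of $L_x^\perp$. So $\phi(x)$ is simple and the other eigenvalues are positive. Moreover, $\Pi(x)$ maps the eigenline $L'_x$ of $\phi(x)$ isomorphically onto $L_x$.

After adding a small positive rational multiple of $I$, zero is a regular value of $\phi$. All the data can be taken semialgebraic and found by enumeration, using (E1) and (E2).

*Step 2: the polynomial.* For $(x,y)\in\mathbb R^9\times\mathbb F^{m+1}$, put
$$A=(A_1(x)\oplus1)+|y|^2I,\qquad f=\det(A^2+yy^*).$$
Then $f\ge0$, and $f>0$ wherever $\phi(x)>0$. Near the other points, let $y'$ be the projection of $y$ onto $L'_x$. Expanding the determinant in an eigenbasis gives
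$$f=u_1\,(\phi(x)+|y|^2)^2+u_2\,|y'|^2,$$
with $u_1,u_2$ smooth and positive.

The section $(\phi+|y|^2,\,y')$ of $\mathbb R\oplus L'$ is transverse to zero. Indeed, at a zero, varying $y$ along $L'_x$ spans the second summand. Rescaling $y$ if $y\ne0$, or varying $x$ if $y=0$, spans the first. Thus $f$ satisfies the NHC, $Z$ is compact, and $\nu\cong\mathbb R\oplus L'$.

Let $r$ be the projection to $x$ followed by the retraction, and let $i(x)=(x,\sqrt{-\phi(x)}\,e_{m+1})$. ∎

### 4.2. Reductions from Hilbert's tenth problem

Introducing unknowns for products turns any Diophantine system into a quadratic one, with the same solvability over every subring of $\mathbb Q$. We write it as $Q_k(1,x_1,\dots,x_n)=0$, where the $Q_k$ are integer quadratic forms in $x_0,\dots,x_n$.

Following [CKMVW], given classes $\iota_i\in\pi_2$ of a complex, we associate with $Q=\sum_{i\le j}q_{ij}x_ix_j$ a 4-cell attached along the sum of Whitehead products $\sum_{i\le j}q_{ij}[\iota_i,\iota_j]$. A map to $S^2$ or $\mathbb{RP}^2$ sending $\iota_i$ to $x_i\iota$, where $\iota$ generates $\pi_2$, sends this attaching class to $Q(x)[\iota,\iota]$. The class $[\iota,\iota]\in\pi_3S^2$ has Hopf invariant $\pm2$. Simplicial models of the complexes below are computable, as mapping cones of explicit maps.

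*Proof of Theorem 1.2(3).* Start from a wedge of 2-spheres indexed by $x_0,\dots,x_n$ and one more variable $z$. Attach cells for the $Q_k$ and for $x_0^2-z^2$, and call the result $K$. It is simply connected and $H^4(K)$ is free. For $a\in H^2(K)=\mathbb Z^{n+2}$, the value of $a^2$ on the cell of a form $Q$ is $\pm2Q(a)$.

Let $\zeta=(0,\dots,0,1)\in H^2(K)$. Apply Lemma 4.1 to the complex line bundle with $c_1(L)=2\zeta$, and put
$$f_N=f+t_1^2+\dots+t_{N-5}^2\in\mathcal P_{N+12}.$$
Its normal bundle is $\nu_N=r^*L\oplus\mathbb R^{N-4}$, so its zero set is orientable.

The bundle $\nu_N$ has an $N$-embedding if and only if $L\oplus\mathbb R^{N-4}\oplus\xi$ is trivial for some plane bundle $\xi$ on $K$. By (F2), this means $e(\xi)=2a$ with $a^2+\zeta^2=0$. For $a=(x,z)$, these equations read
$$Q_k(x)=0,\qquad x_0^2-z^2=1.$$
The last one forces $z=0$ and $x_0=\pm1$. So an $N$-embedding exists exactly when the original system has an integer solution. In particular, $\ell(f_N)\le N$ implies solvability.

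Conversely, suppose that such a $\xi$ exists. We verify condition (d), with the notation of Lemma 4.1. Let $W$ be a small neighborhood of the compact set $\{\phi\le0\}\subset\mathbb R^9$, and pull $L$ and $\xi$ back to it. Over $\{x\in W\}$, consider the section
$$s=(\phi+|y|^2,\ y',\ t,\ 0)\quad\text{of}\quad E=\mathbb R\oplus L'\oplus\mathbb R^{N-5}\oplus\xi.$$
It vanishes exactly on $Z$, and $s^\perp\cong V\oplus p^*r^*\xi$ on $\partial X$. Where $\phi>0$, its first coordinate is positive, so $s^\perp$ is isomorphic there to
$$E_0=L'\oplus\mathbb R^{N-5}\oplus\xi.$$
If $E_0$ is trivial, then $s^\perp$ extends to $X$ and (d) holds. For $N\ge6$, $E_0$ is pulled back from a bundle on $K$ of rank at least 5 with $w_2=p_1=0$, so it is trivial by (F2).

This proves the claim for $N\ge6$ and $d=N+12$. Corollary 2.2(4) gives larger $d$, and the case $N=5$ is contained in Theorem 1.3. ∎

**Proposition 4.2.** *$\mathrm{H10}(\mathbb Q)$ reduces to $\mathrm{SQ}(15,4)$.*

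*Proof.* Homogenize the given equations, and substitute $1+v_1^2+\dots+v_4^2$ for the homogenizing variable. If the original system has a rational solution, the new one has an integer solution by Lagrange's theorem. If the new one has a rational solution, so does the original.

It therefore suffices to decide solvability in rationals with odd denominators. In quadratic form, this asks for $x\in\mathbb Z^{n+1}$ with $x_0$ odd and all $Q_k(x)=0$.

Start from $\mathbb{RP}^2\vee S^2\vee\dots\vee S^2$, with $\iota_0$ the double cover of $\mathbb{RP}^2$, and attach cells for the $Q_k$. Call the result $K$. Apply Lemma 4.1 to its non-trivial real line bundle $L$. By Corollary 2.2(2), $\ell(f)\le4$ if and only if $\mathbb R\oplus L$ has a 4-embedding over $K$.

Multiply such an embedding by the inverse of the unit quaternion given by its first summand. This shows that it exists if and only if $L$ has a 3-embedding. Equivalently, some map $K\to\mathbb{RP}^2$ is an isomorphism on $\pi_1$.

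On the 2-skeleton, such maps realize exactly the vectors $x$ with $x_0$ odd, because the degrees of odd self-maps of $S^2$ are the odd integers. They extend to $K$ exactly when all $Q_k(x)$ vanish. ∎

### 4.3. Deciding four squares from rational solutions

By the proof of Proposition 2.3, it remains to decide whether $\nu$ has a 4-embedding on a non-orientable component of codimension 2. We denote this component by $Z$.

Let $H=H^2(Z;\mathbb Z^w)$, with coefficients twisted by $w=w_1(\nu)$, and let $e=e(\nu)\in H$. Plane bundles whose determinant is identified with $\det\nu$ are classified by their Euler class $x\in H$. Write them as $\xi_x$.

Call $x$ *good* if $\nu\oplus\xi_x$ is trivial, and *null* if $ex=x^2=0$ in $H^4(Z;\mathbb Q)$. We must decide whether a good class exists. By (F1), the rational Euler and Pontryagin classes of $\nu\oplus\xi_x$ are $ex$ and $x^2$. So good classes are null, and the equations for null classes are homogeneous.

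**Lemma 4.3.** *There is an integer $n\ge1$, depending only on $d$, with the following property. Let $t\ge1$ annihilate the torsion of $H^4(Z)$. If $x$ is good, $x'$ is null and $x'-x\in nt^2H$, then $x'$ is good.*

*Proof. Step 1: a universal space.* Let $G$ be the Grassmannian of planes in $\mathbb R^4$, and let $\widetilde G$ be that of oriented planes. Put
$$B=(\widetilde G\times\mathbb{CP}^\infty)/(\mathbb Z/2),$$
where the involution reverses orientations and conjugates coordinates. The point $[1:0:\cdots]$ gives a section $G\subset B$. The space $B$ carries a universal twisted class $\mathbf y$ of degree 2 which vanishes on $G$. If $Z\to G$ pulls the tautological bundle back to $\nu$, every $y\in H$ is the pull-back of $\mathbf y$ by a lift to $B$.

Let $\mu_k:B\to B$ raise the homogeneous coordinates to the power $k$. It fixes $G$, multiplies $\mathbf y$ by $k$, and satisfies $\mu_k\mu_l=\mu_{kl}$.

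If $kA=0$, then $\mu_k$ acts as zero on the reduced cohomology of the fiber with coefficients in $A$. In total degree $i$, the Serre spectral sequence of $(B,G)$ has at most $\lfloor i/2\rfloor$ non-zero terms. Hence
$$(\mu_k^*)^{\lfloor i/2\rfloor}=0\quad\text{on }H^i(B,G;A).\tag{4.1}$$

*Step 2: a factorization.* Let $P$ be the Postnikov truncation of $BSO(4)$ through degree $\max(d,4)$. It classifies oriented bundles of rank 4 on $Z$. We have $\pi_1P=\pi_3P=0$, $\pi_2P=\mathbb Z/2$ and $\pi_4P=\mathbb Z^2$, and the higher groups are finite. Let $P'$ be its 3-connected cover.

There is a map $\kappa:K(\mathbb Z^2,4)\to P'$ which is multiplication by some $m\ge1$ on $\pi_4$. Indeed, the finitely many obstructions to lifting through the Postnikov tower of $P'$ have finite coefficients. Each is killed by precomposing with a suitable multiplication map of $K(\mathbb Z^2,4)$. This holds because its mod $q$ cohomology, for $q$ prime, is generated by Steenrod operations on the fundamental classes.

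Let $\boldsymbol\nu$ be the tautological bundle of $G$, and let $\mathbf x$ be the Euler class of its complement. The bundle $\boldsymbol\nu\oplus\xi_{\mathbf x+\mathbf y}$ on $B$ is trivial on $G$, so it is classified by a map $\gamma:(B,G)\to(P,*)$.

By (4.1), $\gamma\mu_2$ lifts to $P'$ relative to $G$. After precomposing with $\mu_{m^2}$, its class in $H^4(B,G;\mathbb Z^2)$ has the form $mc$. The lift and $\kappa c$ then agree in the first Postnikov stage of $P'$. The remaining obstructions to a homotopy between them lie in the finitely many groups $H^i(B,G;\pi_iP')$, $i\ge5$. By (4.1), they are killed successively by precomposing both maps with further $\mu_k$.

Renaming $c$, we obtain $n\ge1$ and $c\in H^4(B,G;\mathbb Z^2)$ with $\gamma\mu_n\simeq\kappa c$ as maps to $P$.

*Step 3: conclusion.* Write $x'=x+nt^2y$. A trivialization of $\nu\oplus\xi_x$ gives a map $Z\to G$. Lift it to $j:Z\to B$ with $j^*\mathbf y=y$. Then $\nu\oplus\xi_{x'}$ is classified by
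$$\gamma\mu_n\mu_{t^2}j\simeq\kappa c',\qquad c'=j^*\mu_{t^2}^*c\in H^4(Z;\mathbb Z^2).$$
Since $x'$ is null and $\kappa$ is an isomorphism on rational $H^4$, the class $c'$ is torsion. By (4.1), $c'=tc''$ for some $c''$. Then $c''$ is torsion too, so $c'=0$ and $x'$ is good. ∎

*Proof of Theorem 1.2(1) and (2).* Part (1) is in Proposition 2.3. The reduction from $\mathrm{H10}(\mathbb Q)$ for $d\ge15$ follows from Proposition 4.2 and Corollary 2.2(4).

For the other reduction, fix $d$, hence $n$, and compute $M=nt^2$. We claim that the oracle decides whether a given coset of $MH$ contains a null class.

Only the free quotient $\mathbb Z^r$ of $H$ matters. We must decide whether a homogeneous system has a solution $x=x_0+My$ with $y\in\mathbb Z^r$. Let $R$ be the ring provided by (E4). If there is a solution with $y\in R^r$, choose a common denominator $q\equiv1\pmod M$ for $y$. Then $qx$ is an integer solution congruent to $x_0$ modulo $M$. So we may allow $y\in R^r$, and this is an instance of $\mathrm{H10}(\mathbb Q)$. The claim follows.

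For each of the finitely many cosets which contain a null class, find one by enumeration. Construct its plane bundle by (E2), and test whether the class is good by (E3). By Lemma 4.3, a good class exists exactly when one of these tests succeeds. ∎

## 5. Discussion and possible extensions

For compact sets of zeros in $\mathbb R^d$, the NHC makes the number of smooth squares an invariant of the embedded set of zeros. This invariant has simple upper bounds, but from dimension seven on it has no effective formula.

Three questions are not settled here. First, the dimensions $15$ and $N+12$ are not claimed to be optimal, and we do not know the least undecidable dimension for $N\ge6$. Second, computability of the length for $d\le6$ is proved only for orientable sets of zeros. Third, our algorithms use the contractibility of $\mathbb R^d$, so the thresholds may differ on the general manifolds considered in [MBR].

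## Appendix A. Around effective topology and arithmetic

All semialgebraic data have real algebraic coefficients. In computations, $X$ is replaced by its intersection with a large ball, onto which it deformation retracts.

**(E1)** First order statements over the reals are decidable (Tarski; see [BPR]). This covers membership in $\mathcal P_d$. Indeed, near a zero $z$, the set $\{x:\nabla^2f(z)\nabla f(x)=0\}$ is a manifold of dimension $\dim\ker\nabla^2f(z)$ containing all nearby zeros. The NHC holds at $z$ exactly when $f$ vanishes on this set near $z$.

**(E2)** Compact semialgebraic sets can be effectively triangulated, compatibly with given subsets [BPR]. Simplicial approximations of continuous semialgebraic maps are found by subdividing until the star condition holds. Hence cohomology groups (also with twisted coefficients), cup products and induced maps are computable. So are the orientations and Euler classes of semialgebraic bundles, through their Thom classes. A line or plane bundle with given classifying classes is found by enumerating simplicial maps from subdivisions to a Grassmannian.

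**(E3)** It is decidable whether two simplicial maps from a finite complex to a finite simply connected complex are homotopic [FV]. Taking a sufficiently large oriented Grassmannian as the target, we can decide whether a semialgebraic vector bundle on a compact set is trivial.

**(E4)** For positive integers $a,b$, let
$$S_{a,b}=\{2u_1:\ u\in\mathbb Q^4,\ u_1^2-au_2^2-bu_3^2+abu_4^2=1\}.$$
Then $S_{a,b}+S_{a,b}$ is the ring of rationals which are integral at every prime where the quaternion algebra $(a,b)$ ramifies. This is [Ko, Proposition 6], which builds on work of J. Robinson and Poonen. Given $M$, computing Hilbert symbols finds $a,b$ for which every prime divisor of $M$ ramifies. We obtain an explicit existential definition in $\mathbb Q$ of a ring $R\supset\mathbb Z$ whose elements have denominators prime to $M$.

## Appendix B. Polynomial approximation

The following device is classical; compare [Se].

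**Lemma B.1.** *Let $k\in\{0,1\}$, and let $u:\mathbb R^n\to\mathbb R^m$ be of class $C^k$. Suppose that on $\{|x|\ge R\}$, $R\in\mathbb N$, it equals a rational vector $u_0$ lying in an open convex cone $C$. Then $u$ is a $C^k$ limit on $\{|x|\le R\}$ of rational polynomial maps which take values in $C$ on $\{|x|\ge R\}$.*

*Proof.* Approximate $u$ on $\{|x|\le2R\}$ by a rational polynomial map $P$, closely enough that $P(x)\in C$ for $R\le|x|\le2R$. Consider
$$P+\big(|x|^2/2R^2\big)^ju_0.$$
As $j\to\infty$, the added term tends to zero in $C^1$ on $\{|x|\le R\}$. It preserves membership in $C$ on the annulus. For large $j$ it dominates $P$ uniformly on $\{|x|\ge2R\}$, so the sum lies in $C$ there too. ∎

We use this with $C$ an open half-space bounded by a hyperplane through the origin, or the cone of positive definite matrices. In the first case, if $k=1$ and zero is a regular value of $u$, the zero set of a close approximation is regular and differs from that of $u$ by a small isotopy.
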